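# Geodesic and Intrinsic Conditional Expectation on Cartan–Hadamard Manifolds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Kratsios and Hyndman which compares two conditional expectations of a càdlàg signal on a Cartan–Hadamard manifold. The intrinsic conditional expectation of order $p\in[1,\infty)$ exists whenever the signal has a finite $p$-th moment. For a square-integrable signal, any càdlàg solution of the recursion defining geodesic conditional expectation equals the intrinsic conditional expectation of order $2$ at all but countably many positive times. The two agree at every positive time under the measurability hypothesis printed in the original theorem, or under a locally uniform second-moment bound. An example shows that exceptional times can occur otherwise. The proof replaces $\Gamma$-convergence by a passage to the limit in one elementary inequality.

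*Keywords:* Non-Euclidean Conditional Expectation, Cartan–Hadamard Manifold, Riemannian Center of Mass, Stochastic Filtering.

**Mathematics Subject Classification (2010):** 60D05, 60G35, 62M20.

## 1 Introduction

Many signals, such as covariance matrices, take values in curved spaces, where averages have to be defined geometrically. In [6, 10], the center of mass of a measure on a Riemannian manifold is constructed as the zero of an averaged logarithm. In [15], conditional expectation in spaces of non-positive curvature is defined by minimizing expected squared distance. In [8], it is recovered as the barycenter of a conditional law. The filters of [3, 14] instead compute in a tangent space and map the result back to the manifold.

Kratsios and Hyndman [11] connect these approaches in continuous time. Their *intrinsic* conditional expectation is a minimizer, and their *geodesic* conditional expectation solves a recursion built from the Riemannian exponential and logarithm. Their main result, [11, Theorem 4.6], states that the former exists for every order $p\in[1,\infty)$ and agrees with the latter when $p=2$. The proof uses a compactified space of processes, $\Gamma$-convergence of time-integrated functionals, and an induction over real time. I know of no other proof.

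This paper gives a direct argument. The distance from a point to the barycenter is at most twice the length of the step which the recursion takes from that point. At a time where a solution is continuous, these steps shrink to zero, so the solution is at the barycenter. The whole proof is in Appendices A.1 and A.2. It uses four textbook facts and no result of [11].

The theorem is proved under weaker hypotheses than those printed in [11], and the printed statement is then deduced. The weakening matters: the printed hypotheses make the signal observable, and they conflict with one another at time $0$ (Remark 4.6). For an unobserved square-integrable signal, a càdlàg solution of the recursion agrees with the intrinsic conditional expectation at all but countably many positive times. Example 5.1 shows that the exceptions cannot be removed without a further hypothesis.

The ingredients are classical. The bound on the distance to the barycenter is a weak form of an estimate of Karcher [10], and it is reproved here from the law of cosines. Existence for $p=2$ is in [15], and measurable minimizers of posterior risk are studied in [2]. Selecting a point by its least preimage under a map from the real line is a standard device; compare [12, Chapter I, §4]. The contribution is the observation that one can pass to the limit in Karcher's bound. This needs neither continuity of the step map nor convergence of its iterates, which is a delicate matter [1].

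Section 2 fixes notation, and Section 3 states the geometric inequality. Section 4 states the theorem and relates it to the printed version. Section 5 gives two examples, and Section 6 is a summary. The proofs are collected in the appendix.

## 2 Preliminaries and Notation

Let $(\Omega,\mathscr F,\mathscr F_\bullet,\mathbb P)$ be a complete stochastic base and let $\mathscr G_\bullet$ be a sub-filtration. Without loss of generality, each $\mathscr G_t$ contains the null sets. Right-continuity of $\mathscr G_\bullet$ is not assumed.

Throughout, $\mathscr M$ is a Cartan–Hadamard manifold, that is, a complete, simply connected Riemannian manifold of non-positive sectional curvature. It has dimension $N\ge1$, distance $d$, and a fixed base point $o$. A global orthonormal frame identifies each tangent space with $\mathbb R^N$. For a $\sigma$-algebra $\mathscr G$, the space $L^p(\mathscr G;\mathscr M)$ consists of the $\mathscr G$-measurable $Z:\Omega\to\mathscr M$ with $\mathbb E[d^p(o,Z)]<\infty$, modulo null sets.

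The following facts are used.

**(F1)** Closed bounded subsets of $\mathscr M$ are compact. Each $\operatorname{Exp}_x$ is a diffeomorphism, its inverse $\operatorname{Log}_x y$ is smooth in $(x,y)$, and
$$
|\operatorname{Log}_x y|=d(x,y),\qquad |\operatorname{Log}_x y-\operatorname{Log}_x z|\le d(y,z). \tag{2.1}
$$
The inequality is the law of cosines in non-positive curvature [7, Chapter I, §13].

**(F2)** An $\mathscr M$-valued random variable $\xi$ has a regular conditional law $\kappa$ given $\mathscr G$. For $\mathscr G$-measurable $W$ and Borel $f$,
$$
\mathbb E[f(W,\xi)\mid\mathscr G]=\int f(W,y)\,\kappa(dy)\quad\text{a.s.}
$$
whenever $f(W,\xi)$ is non-negative or integrable [9, Theorems 6.3 and 6.4].

**(F3)** There is a continuous surjection $c:[0,\infty)\to\mathscr M$. To obtain one, join Peano curves [13] filling the cubes $[-k,k]^N$ and compose with $\operatorname{Exp}_o$.

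**(F4)** A process $Z$ with càdlàg paths on $(0,\infty)$ satisfies $\mathbb P(Z_{t-}=Z_t)=1$ for all but countably many $t>0$ [5, Chapter 3, Lemma 7.7].

## 3 The Geometry of Barycenters

Let $\nu$ be a Borel probability measure on $\mathscr M$ with finite second moment. A *barycenter* of $\nu$ is a minimizer of $x\mapsto\int d^2(x,y)\,\nu(dy)$. Following [6], define
$$
v_\nu(x)\triangleq\int\operatorname{Log}_x y\;\nu(dy),\qquad T_\nu(x)\triangleq\operatorname{Exp}_x v_\nu(x).
$$
The zeros of $v_\nu$ are the exponential barycenters of [4]. In Euclidean space, $T_\nu$ sends every point to the mean of $\nu$. On a curved space it may miss the barycenter, but a short step still certifies that the barycenter is near.

**Proposition 3.1** (Step Inequality). *The measure $\nu$ has at most one barycenter. If $b$ is a barycenter, then*
$$
d(x,b)\le 2\,d\big(x,T_\nu(x)\big)\qquad\text{for every }x\in\mathscr M. \tag{3.1}
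$$

*Proof.* See Appendix A.1. ∎

## 4 Non-Euclidean Conditional Expectations

Let $(X_t)_{t\ge0}$ be an $\mathscr M$-valued process with càdlàg paths. Put
$$
I\triangleq\{t\ge0: X_t\in L^2(\mathscr F;\mathscr M)\}.
$$

**Definition 4.1** (Intrinsic Conditional Expectation). For $1\le p<\infty$, an intrinsic conditional expectation $\mathbb E^{g,p}[X_t\mid\mathscr G_t]$ is a minimizer of $\mathbb E[d^p(Z,X_t)]$ over $Z\in L^p(\mathscr G_t;\mathscr M)$. For $p=2$ it is denoted by $\hat X_t$.

If $X_t\notin L^p(\mathscr F;\mathscr M)$, the objective is identically infinite and every $Z$ minimizes it. Only the case $X_t\in L^p(\mathscr F;\mathscr M)$ needs proof.

**Definition 4.2** (Geodesic Conditional Expectation). A geodesic conditional expectation of $X$ is a process $(X^g_t)_{t>0}$, with $X^g_t\in L^2(\mathscr G_t;\mathscr M)$, such that for every positive $t\in I$,
$$
X^g_t=\lim_{n\to\infty}\operatorname{Exp}_{X^g_{t-1/n}}\Big(\mathbb E\big[\operatorname{Log}_{X^g_{t-1/n}}X_t\,\big|\,\mathscr G_t\big]\Big). \tag{4.1}
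$$

This is the recursion of [11, Definition 4.2]. The optional projection appearing there only chooses a version of the conditional expectation. The limit is taken in probability, which covers both almost sure and $L^2$ limits. Since $t-1/n>0$ for large $n$, values assigned at times $t\le0$ do not enter (4.1).

**Assumption 4.3.** *A geodesic conditional expectation $X^g$ is given, and its paths are càdlàg on $(0,\infty)$.*

This is implied by [11, Assumption A.7], which places $X^g$ in the space of càdlàg processes of [11, Definition A.1].

**Theorem 4.4** (Existence and Agreement).

1. *Let $1\le p<\infty$ and $X_t\in L^p(\mathscr F;\mathscr M)$. Then $\mathbb E^{g,p}[X_t\mid\mathscr G_t]$ exists. For $p=2$ it is a.s. unique.*

2. *Under Assumption 4.3, for every positive $t\in I$,*
$$
d\big(X^g_{t-},\hat X_t\big)\le 2\,d\big(X^g_{t-},X^g_t\big)\quad\text{a.s.} \tag{4.2}
$$
*Consequently, $X^g_t=\hat X_t$ a.s. for all but countably many positive $t\in I$. In particular, if $X_t$ is square-integrable for almost every $t$, then the two conditional expectations agree for almost every $t>0$.*

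*Proof.* See Appendix A.2. ∎

### 4.1 Agreement at Every Time

Either of two further hypotheses removes the exceptional times. The first is the one printed in [11].

**Corollary 4.5** (No Exceptional Times). *Suppose that Assumption 4.3 holds, together with one of the following:*

- *(a) $X_t\in L^2(\mathscr G_t;\mathscr M)$ for almost every $t\geq0$;*
- *(b) $\mathbb E\big[\sup_{s\le T}d^2(o,X_s)\big]<\infty$ for every $T<\infty$.*

*Then $X^g_t=\hat X_t$ a.s. for every $t>0$. If $X^g$ extends right-continuously to time $0$ with $X^g_0\in L^2(\mathscr G_0;\mathscr M)$, the same holds at $t=0$. In case (a), $X^g$ and $X$ have almost surely the same paths on this range of times.*

*Proof.* See Appendix A.3. ∎

**Remark 4.6** (The Printed Statement). Theorem 4.6 of [11] assumes (a), and its Assumption A.7 makes $X^g$ càdlàg on all of $\mathbb R$. Besides existence, it asserts that the stopped extensions $s\mapsto \hat X_{(s\vee0)\wedge t}$ and $s\mapsto X^g_{(s\vee0)\wedge t}$ are indistinguishable in an auxiliary topology. By Corollary 4.5 these extensions are equal, so they are indistinguishable in any topology. Together with Theorem 4.4(1), this proves the printed statement in full.

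Theorem 4.4 uses weaker hypotheses for two reasons.

First, (a) makes the signal observable, so that $\hat X=X$. Filtering requires a signal which is only $\mathscr F_\bullet$-adapted, as in [11, Lemma A.6]. For such signals, Theorem 4.4(2) gives the almost-everywhere agreement which the time-integrated argument of [11] is designed to produce.

Second, [11, Assumption 4.1] makes $X_0$ a $\mathscr G_0$-measurable variable with a density, so $\hat X_0=X_0$ has no atoms. However, [11, Definition 4.2] takes $X^g_0$ to be the deterministic barycenter of the law of $X_0$. Equality at time $0$ is then impossible, and by Corollary 4.5 the printed hypotheses cannot all hold at once. The natural repair is to set $X^g_0=\hat X_0$, which is the base case used in the proof in [11]. Agreement at time $0$ then holds by definition. Theorem 4.4 needs no condition at time $0$, so it applies with either initial value.

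### 4.2 Solutions of the Recursion

In [11], the existence of $X^g$ is a hypothesis. The following converse, which is not needed for Theorem 4.4, supplies solutions.

**Proposition 4.7** (Converse). *Suppose that $X_t$ is square-integrable for every $t>0$ and that $\hat X$ is left-continuous in probability on $(0,\infty)$. Then $\hat X$ solves (4.1). In particular, if $\hat X$ has a version with continuous paths, that version satisfies Assumption 4.3.*

*Proof.* See Appendix A.3. ∎

## 5 Examples

Let $\mathscr M$ be the hyperbolic plane of curvature $-1$. Take distinct points $a,a'$ with midpoint $o$, and a point $z_0\ne o$ on their perpendicular bisector. The measure $\nu=\frac12(\delta_a+\delta_{a'})$ has barycenter $o$.

Put $h=d(z_0,o)$ and $\rho=d(z_0,a)>h$. The right triangle $z_0oa$ has an angle $\theta$ at $z_0$ with $\cos\theta=\tanh h/\tanh\rho$. By symmetry, and because $r/\tanh r$ is strictly increasing,
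$$
|v_\nu(z_0)|=\rho\cos\theta=\frac{\rho}{\tanh\rho}\,\tanh h>h .
$$
Hence $z_1\triangleq T_\nu(z_0)\neq o$.

Let $A_0,A_1,U$ be independent, with $A_0$ uniform on the unit ball about $z_0$, $A_1$ of law $\nu$, and $U$ uniform on $(0,1)$. For every $t$, let $\mathscr F_t=\mathscr F$ and let $\mathscr G_t$ be the completion of $\sigma(A_0)$.

**Example 5.1** (Exceptional Times Occur). For $k\in\{0,1\}$ and $0\le s<1$, define
$$
X_{k+s}\triangleq
\begin{cases}
A_k, & s<U,\\[2pt]
\operatorname{Exp}_{z_k}\!\big(-\tfrac{1-s}{s}\operatorname{Log}_{z_k}A_k\big), & s\ge U,
\end{cases}
$$
and let $X_t=z_1$ for $t\ge2$. The paths are càdlàg and each $X_t$ is bounded. Averaging over $U$ gives
$$
\mathbb E\big[\operatorname{Log}_{z_k}X_{k+s}\,\big|\,A_0,A_1\big]=0,\qquad 0<s<1 .
$$
Set $X^g_t=z_0$ for $t<1$ and $X^g_t=z_1$ for $t\ge1$. At positive times $t\neq1$, the steps in (4.1) are eventually zero. At $t=1$, they lead from $z_0$ to $T_\nu(z_0)=z_1$. So $X^g$ is a càdlàg solution.

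By rotational symmetry, $z_0$ is the barycenter of the law of $X_0=A_0$. Thus all the hypotheses of [11] hold once $\mathscr G_t$ is replaced by $\mathscr F_t$ in the integrability condition on $X_t$. Nevertheless,
$$
\hat X_1=o\ne z_1=X^g_1,\qquad \hat X_0=A_0\ne z_0=X^g_0\quad\text{a.s.}
$$

**Example 5.2** (A Càdlàg Solution Need Not Exist). Let $X_t=z_0$ for $t<1$ and $X_t=A_1$ for $t\ge1$. By Corollary 4.5(b), a càdlàg solution would equal $z_0$ on $(0,1)$ and $o$ at time $1$. But (4.1) would then give $X^g_1=z_1\ne o$. So Assumption 4.3 is not automatic, even for bounded signals.

## 6 Summary

For a signal with finite $p$-th moment, the intrinsic conditional expectation of order $p$ was obtained by minimizing under the conditional law. For a square-integrable signal, one limit in the step inequality bounded the distance from $X^g_{t-}$ to $\hat X_t$ by twice the jump of a càdlàg solution $X^g$. This gave agreement at all but countably many positive times, and at every positive time under either hypothesis of Corollary 4.5. The theorem printed in [11] follows as a special case.

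## References

[1] B. Afsari, R. Tron and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.* 51 (2013), 2230–2260.

[2] L. D. Brown and R. Purves. Measurable selections of extrema. *Ann. Statist.* 1 (1973), 902–912.

[3] R. W. R. Darling. Geometrically intrinsic nonlinear recursive filters I: Algorithms. arXiv:math/9809028, 1998.

[4] M. Émery and G. Mokobodzki. Sur le barycentre d'une probabilité dans une variété. *Séminaire de Probabilités XXV*, Lecture Notes in Math. 1485, Springer, 1991, 220–233.

[5] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[6] K. Grove and H. Karcher. How to conjugate $C^1$-close group actions. *Math. Z.* 132 (1973), 11–20.

[7] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press, 1978.

[8] F. Hiai and Y. Lim. Convergence theorems for barycentric maps. arXiv:1805.08558, 2018.

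[9] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[10] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30 (1977), 509–541.

[11] A. Kratsios and C. B. Hyndman. Non-Euclidean conditional expectation and filtering. arXiv:1710.05829, 2017. Numbering follows the version of September 2018.

[12] K. R. Parthasarathy. *Probability Measures on Metric Spaces.* Academic Press, 1967.

[13] H. Sagan. *Space-Filling Curves.* Springer, 1994.

[14] H. Snoussi and A. Mohammad-Djafari. Particle filtering on Riemannian manifolds. *AIP Conf. Proc.* 872 (2006), 219–226.

[15] K.-T. Sturm. Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. *Ann. Probab.* 30 (2002), 1195–1222.

## Appendix A Proofs

### A.1 Proof of Proposition 3.1

Let $b$ be a barycenter, fix $x\in\mathscr M$, and put $u=\operatorname{Log}_x b$. By minimality of $b$ and (2.1),
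$$
\begin{aligned}
\int d^2(x,y)\,\nu(dy)&\ge\int d^2(b,y)\,\nu(dy)\ge\int|u-\operatorname{Log}_x y|^2\,\nu(dy)\\
&=|u|^2-2\langle u,v_\nu(x)\rangle+\int d^2(x,y)\,\nu(dy).
\end{aligned}
$$
Hence
$$
|u|^2\le2\langle u,v_\nu(x)\rangle. \tag{A.1}
$$
Since $|u|=d(x,b)$ and $|v_\nu(x)|=d(x,T_\nu(x))$, the Cauchy–Schwarz inequality gives (3.1).

If $b'$ is also a barycenter, let $x$ be the midpoint of $b$ and $b'$. Then (A.1) holds for both $u$ and $-u$. Adding the two inequalities gives $u=0$, so $b=b'$. ∎

### A.2 Proof of Theorem 4.4

*Existence.* Let $\kappa$ be a regular conditional law of $X_t$ given $\mathscr G_t$. After changing it on a null set, every $\kappa(\omega,\cdot)$ has finite $p$-th moment. Define
$$
\Phi(x)\triangleq\Big(\int d^p(x,y)\,\kappa(dy)\Big)^{1/p},
$$
which is $\mathscr G_t$-measurable for each $x$. By the triangle and Minkowski inequalities,
$$
|\Phi(x)-\Phi(x')|\le d(x,x')\le\Phi(x)+\Phi(x'). \tag{A.2}
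$$
So, for each $\omega$, the function $\Phi$ is continuous and tends to infinity at infinity. It therefore attains its minimum.

Let $\tau$ be the first time at which the curve $c$ of (F3) meets the closed set of minimizers, and put $B=c(\tau)$. By continuity, and compactness of $[0,r]$,
$$
\{\tau\le r\}=\Big\{\inf_{q\in\mathbb Q\cap[0,r]}\Phi(c(q))=\inf_{q\in\mathbb Q\cap[0,\infty)}\Phi(c(q))\Big\}\in\mathscr G_t .
$$
Thus $B$ is $\mathscr G_t$-measurable. By (A.2), $d(o,B)\le2\Phi(o)$, and $\mathbb E[\Phi^p(o)]=\mathbb E[d^p(o,X_t)]<\infty$. Hence $B\in L^p(\mathscr G_t;\mathscr M)$.

For every $Z\in L^p(\mathscr G_t;\mathscr M)$, (F2) gives
$$
\mathbb E[d^p(Z,X_t)]=\mathbb E[\Phi^p(Z)]\ge\mathbb E[\Phi^p(B)]=\mathbb E[d^p(B,X_t)],
$$
with equality exactly when $Z$ minimizes $\Phi$ almost surely. So $B$ is an intrinsic conditional expectation. For $p=2$, any minimizer $\hat X_t$ is a.s. a barycenter of $\kappa$, and is therefore unique by Proposition 3.1.

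*Agreement.* Fix a positive $t\in I$ and take $p=2$ above. For $n>1/t$, the variable $W_n\triangleq X^g_{t-1/n}$ is $\mathscr G_t$-measurable. By (F2), the $n$-th term in (4.1) is $T_\kappa(W_n)$. Applying Proposition 3.1 to each measure $\kappa(\omega,\cdot)$ gives
$$
d(W_n,\hat X_t)\le2\,d\big(W_n,T_\kappa(W_n)\big)\quad\text{a.s.} \tag{A.3}
$$
Now $W_n\to X^g_{t-}$ almost surely, and by (4.1), $T_\kappa(W_n)\to X^g_t$ almost surely along a subsequence. Letting $n\to\infty$ in (A.3) along that subsequence gives (4.2).

By (F4), $X^g_{t-}=X^g_t$ a.s. for all but countably many $t$. At such times, (4.2) reads $d(X^g_t,\hat X_t)=0$. ∎

### A.3 Proofs of Corollary 4.5 and Proposition 4.7

*Proof of Corollary 4.5.* In both cases, Theorem 4.4 shows that $X^g_s=\hat X_s$ a.s. for almost every $s>0$. Let $t>0$, or let $t=0$ under the additional hypothesis.

(a) For almost every $s$ one has $\hat X_s=X_s$. So $X^g$ and $X$ agree a.s. on a countable dense set of times, and by right-continuity their paths coincide. In particular, $X_t=X^g_t\in L^2(\mathscr G_t;\mathscr M)$, whence $\hat X_t=X_t=X^g_t$.

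(b) Choose $s_k\downarrow t$ with $X^g_{s_k}=\hat X_{s_k}$ a.s. Any $Z\in L^2(\mathscr G_t;\mathscr M)$ also lies in $L^2(\mathscr G_{s_k};\mathscr M)$. Fatou's lemma, minimality at time $s_k$, and dominated convergence give, in turn,
$$
\mathbb E[d^2(X^g_t,X_t)]\le\liminf_k\mathbb E[d^2(X^g_{s_k},X_{s_k})]\le\lim_k\mathbb E[d^2(Z,X_{s_k})]=\mathbb E[d^2(Z,X_t)].
$$
Hence $X^g_t$ is the minimizer $\hat X_t$. ∎

*Proof of Proposition 4.7.* Let $\nu$ have finite second moment and barycenter $b$. By dominated convergence, $v_\nu$ is continuous, and so is $T_\nu$.

Put $\gamma(\varepsilon)=\operatorname{Exp}_b(\varepsilon v_\nu(b))$ for $\varepsilon\ge0$. At $x=\gamma(\varepsilon)$ one has $\operatorname{Log}_x b=-\varepsilon\dot\gamma(\varepsilon)$, so (A.1) gives $\langle\dot\gamma(\varepsilon),v_\nu(\gamma(\varepsilon))\rangle\le0$ for $\varepsilon>0$. Letting $\varepsilon\downarrow0$ shows that $v_\nu(b)=0$, that is, $T_\nu(b)=b$.

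Fix $t>0$ and let $\kappa$ be as in Appendix A.2. Every subsequence of $(\hat X_{t-1/n})$ has a further subsequence which converges a.s. to $\hat X_t$. Along it,
$$
T_\kappa(\hat X_{t-1/n})\to T_\kappa(\hat X_t)=\hat X_t\quad\text{a.s.}
$$
The full sequence therefore converges in probability, which is (4.1). ∎
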